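\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sone}{\mathbb{S}_1}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Trig}{\mathcal{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\ci}{\mathrm{i}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\M}{M}
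\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{The Minimal Degree of Closed Rational Framing Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schröcker and Šír showed that a convex hull condition decides whether a rational spherical motion frames a regular closed rational curve. Their proof gives no information on the degree of that curve. We prove a sharp quantitative version of their theorem. If the motion has quaternion degree $n$ and its tangent indicatrix stays in each closed hemisphere for an uninterrupted fraction $\gamma$ of the period, then there is such a curve of degree $O(n\log^2(1/\gamma))$. This order is optimal jointly in $n$ and $\gamma$. We also find the exact asymptotics where solutions cease to exist. If the indicatrix approaches a curve that lies in a hemisphere and has $k\in\{2,3\}$ non-degenerate contacts with its boundary, the minimal degree is $(k/\pi^2+o(1))\log^2(1/\delta)$, where $\delta$ is the distance from the origin to the boundary of the convex hull. For curves with a single pair of poles, on which the original proof is based, it is of order $\delta^{-1/2}$.
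\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A periodic rigid body motion is particularly convenient if one rational formula describes its entire cycle. It is then smooth throughout and can be represented exactly in a design system. The basic measure of its complexity is the degree. For instance, the size of the linkages that draw bounded rational curves in \cite{li18} is linear in the degree of the curve.

A motion frames a curve if it carries its origin along the curve and keeps one axis tangent to it. For rational motions the curve has to be a Pythagorean hodograph (PH) curve \cite{kalkan22}. Polynomial PH curves go back to \cite{farouki90,farouki94}. They can form loops, but only with finite smoothness at the juncture \cite{farouki21}. Rational PH curves have been obtained as envelopes \cite{pottmann95,farouki11}, from linear systems \cite{kalkan22}, and by integrating hodographs without residues \cite{optimal}.

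The starting point of this article is the main theorem of Schröcker and Šír in \cite{closed}. It says that a rational spherical motion is the rotational part of a framing motion of some regular bounded rational curve precisely if the origin lies in the convex hull of the tangent indicatrix (more accurately, in its relative interior). For smooth curves this criterion is classical \cite{fenchel29,howard}. The proof in \cite{closed} uses the Stone--Weierstrass theorem. It yields a curve whose denominator is an unspecified power of one quadratic polynomial, and the authors ask for the minimal degree and for a good choice of denominator. We are not aware of any earlier degree bound for this problem. The descriptions of all rational curves with given tangent directions in \cite{kalkan22,optimal} do not tell which of the closed ones are free of cusps.

We answer both questions asymptotically. Let $d(\A)$ be the least degree of a regular closed rational curve framed by the spherical motion $\A$ of degree $n$. Our central result, Theorem~\ref{th:main}, adds to the convex hull criterion the estimate
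\[
  d(\A)\le \min\bigl\{2n/\gamma,\; Cn\log^2(1/\gamma)\bigr\},
\]
where $C$ is an absolute constant and $\gamma$ measures how long the indicatrix stays in each hemisphere. By Theorem~\ref{th:sharp}, only the constant in the second bound can be improved. Theorem~\ref{th:asymptotic} gives the exact law
\[
  d(\A)=\Bigl(\frac{k}{\pi^2}+o(1)\Bigr)\log^2\frac1\delta
\]
when the origin comes within distance $\delta\to0$ of a non-degenerate edge ($k=2$) or triangle ($k=3$) in the boundary of the convex hull. In particular, no bound in terms of $n$ alone exists, not even for $n=2$. The denominators used in the proof of \cite{closed} require a degree of order $\delta^{-1/2}$ in this situation (Corollary~\ref{cor:elementary}).

The squared logarithm is a relative of Newman's root-exponential rate for rational approximation of $|x|$ \cite{newman64}, and we borrow several tools from that field. These are interpolation with preassigned poles \cite{walsh}, Newman's logarithmic integral for lower bounds \cite{newman64,gonchar67}, and exponentially clustered poles of tapered density \cite{ganelius79,trefethen21}. Our task is to combine them with three exact requirements: the tangent directions are prescribed, all residues vanish, and the speed is positive.

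Section~\ref{sec:preliminaries} states the problem and proves the bound $2n/\gamma$. The logarithmic bound is the subject of Section~\ref{sec:upper}. In Section~\ref{sec:minimal} we show that it is optimal and derive the exact asymptotics. Section~\ref{sec:examples} contains examples.

\section{Framing Motions Over the Unit Circle}
\label{sec:preliminaries}

\subsection{Solution Curves and Their Degree}

Let $\A(u,v)$ be a homogeneous quaternion polynomial of degree $n\ge1$. We assume that it has no real zeros, since real factors do not affect the spherical motion. We parameterize the projective line, identified with the unit circle $\Sone$, by
\[
  (u,v)=\Bigl(\cos\frac\theta2,\sin\frac\theta2\Bigr),\qquad
  t=\frac vu,\qquad z=e^{\ci\theta}=\frac{1+\ci t}{1-\ci t}.
\]
Rationality in $t$ and in $z$ mean the same, and the upper $t$-half-plane corresponds to $|z|<1$. A prime denotes the derivative with respect to $\theta$, a dot that with respect to $t$. We write $\Trig_n$ for the real trigonometric polynomials of degree at most $n$ and $\M(f)=\frac1{2\pi}\int_{-\pi}^{\pi}f\dif\theta$ for the mean value. The vector field
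\[
  \F\coloneqq\A\qi\A^*
\]
has coordinates in $\Trig_n$ and length $\|\F\|=\A\A^*>0$. The \emph{tangent indicatrix} is $\T\coloneqq\F/\|\F\|$, and $V\subseteq\R^3$ is the linear span of its points.

\begin{definition}
A \emph{solution} for $\A$ is a rational map $\rr\colon\Sone\to\R^3$ without poles on $\Sone$ such that $\rr'=\lambda\F$ with $\lambda>0$ everywhere. Its \emph{degree} is the degree of the binary form that is the least common denominator of its coordinates. As in \cite{closed}, it is called \emph{elementary} if this form is a power of an irreducible quadratic form.
\end{definition}

Up to the substitution $\rr\mapsto-\rr$, the solutions are the regular bounded rational PH curves that extend $\A$ to a framing motion with tangent axis $\qi$. All trajectories of this motion have degree at most $\deg\rr+2n$. A solution of degree $d$ has $d/2$ poles in $|z|<1$, counted with multiplicity.

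\begin{problem}
Determine the least degree $d(\A)$ of a solution for $\A$.
\end{problem}

We use two numbers to measure how well the convex hull condition is satisfied.

\begin{definition}
The \emph{margin} of $\A$ is
\[
  \delta\coloneqq\min_{\ee\in V,\ \|\ee\|=1}\ \max_\theta\,\langle\ee,\T(\theta)\rangle .
\]
For a unit vector $\ee\in V$, let $2\pi\gamma(\ee)$ be the length of the longest arc of $\Sone$ on which $\langle\ee,\T\rangle\ge0$ (zero if there is none). The \emph{dwell} of $\A$ is $\gamma\coloneqq\inf_\ee\gamma(\ee)$.
\end{definition}

The margin is positive if and only if the origin lies in the relative interior of the convex hull of $\T$. It is then the radius of the largest ball in $V$ that is centered at the origin and contained in the hull.

\begin{lemma}
\label{lem:basic}
If a solution exists, or if $\gamma>0$, then $\delta>0$. If $\delta>0$, then
\begin{equation}
  \label{eq:gamma-delta}
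  \frac1\pi\sqrt{\frac{2\delta}{\max\|\T''\|}}\le\gamma\le\frac12 .
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $\ee\in V$, the function $f=\langle\ee,\F\rangle$ is a non-zero element of $\Trig_n$ and has finitely many zeros. It takes a positive value if $\M(\lambda f)=0$ for some $\lambda>0$, and also if $\gamma>0$. By compactness, $\delta>0$ in both cases. The arcs for $\ee$ and $-\ee$ share only finitely many points, so $\gamma\le1/2$. The other inequality is Taylor's formula at a maximum of $\langle\ee,\T\rangle$.
\end{proof}

\subsection{Elementary Solutions}

We will close our curves by means of the following form of the separation theorem:
\begin{itemize}
\item[(S)] A convex subset of $V$ contains the origin if each function $\langle\ee,\cdot\rangle$ with $\mathbf 0\ne\ee\in V$ takes a positive value on it.
\end{itemize}
Together with a quadrature rule, this already makes the theorem of \cite{closed} effective.

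\begin{lemma}
\label{lem:elementary}
If $\gamma>0$, there is an elementary solution of degree at most $2\lfloor n/\gamma\rfloor$.
\end{lemma}

\begin{proof}
Let $N=\lfloor n/\gamma\rfloor+1$ and $f=\langle\ee,\F\rangle$ with $\mathbf 0\ne\ee\in V$. Averaged over $\phi$, the number of nodes $\theta_j=\phi+2\pi j/N$, $0\le j<N$, with $f(\theta_j)>0$ is at least $N\gamma>n$. Choose $\phi$ and $n+1$ nodes at which $f$ is positive. Let $q$ be the product of the factors $1-\cos(\theta-\theta_j)$ over the other $N-n-1$ nodes. Since $qf\in\Trig_{N-1}$,
\[
  \M(qf)=\frac1N\sum_{j}q(\theta_j)f(\theta_j)>0 .
\]
The mean stays positive when a small positive constant is added to $q$. Hence (S) applies to the set of all $\M(\lambda\F)$ with strictly positive $\lambda\in\Trig_{N-n-1}$, and one such $\lambda$ satisfies $\M(\lambda\F)=\mathbf 0$. The coordinates of $\int\lambda\F\dif\theta$ then lie in $\Trig_{N-1}$ and have the common denominator $(u^2+v^2)^{N-1}$.
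\end{proof}

\section{Solutions of Logarithmic Degree}
\label{sec:upper}

For small $\gamma$ the factor $\lambda$ may have to be concentrated on short arcs. We build it from positive kernels that meet the residue conditions for all motions of degree $n$ at once.

\begin{definition}
Let $\alpha(u,v)$ be a positive binary form. A real rational function $K$ without poles on $\Sone$ is an \emph{admissible kernel with curve denominator} $\alpha$ if, for every $f\in\Trig_n$, the function $fK$ has a primitive
\[
  \M(fK)\,\theta+p_f(u,v)/\alpha(u,v)
\]
with a form $p_f$ of the same degree as $\alpha$.
\end{definition}

Trigonometric polynomials are admissible. So are the rotated copies $K(\theta-\phi)$ of an admissible kernel, with rotated curve denominator. Linear combinations are admissible with the least common multiple of the curve denominators. If $\lambda$ is admissible and positive and $\M(\lambda\F)=\mathbf 0$, then $\int\lambda\F\dif\theta$ is a solution of degree at most $\deg\alpha$.

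\subsection{Construction of Admissible Kernels}

It was observed in \cite[Section~2]{optimal} that a power $(t-\beta)^{-m}$ with large $m$ creates no residue when multiplied by a polynomial of given degree. We use this in the form that derivatives of order $2n+1$ create no residues. On the circle, the appropriate operator is
\begin{equation}
  \label{eq:D}
  \D\coloneqq\partial_\theta\prod_{j=1}^n(\partial_\theta^2+j^2),\qquad
  \D g=\ci^{2n+1}z^{n+1}\partial_z^{2n+1}(z^ng).
\end{equation}
The second formula is an instance of Bol's identity \cite{bol49} and can be checked on the powers of $z$. The operator $\D$ annihilates $\Trig_n$ and contains only derivatives of odd order. Integration by parts therefore gives
\begin{equation}
  \label{eq:lagrange}
  f\,\D g=[f,g]'\qquad\text{for } f\in\Trig_n,
\end{equation}
where $[f,g]$ is a linear combination, with constant coefficients, of the products $f^{(i)}g^{(j)}$ with $i+j\le2n$.

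Put $w_s\coloneqq\tanh(s/2)$ and $G(s)\coloneqq\log\coth(|s|/2)$. For $s,s_1\ge0$ we have
\begin{equation}
  \label{eq:G}
  e^{-s}\le1-w_s\le2e^{-s},\qquad
  \Bigl|\frac{w_s-w_{s_1}}{1-w_sw_{s_1}}\Bigr|=e^{-G(s-s_1)},\qquad
  \int_{-\infty}^\infty G(s)\dif s=\frac{\pi^2}2 .
\end{equation}
For $S>0$ and $w=w_S$ we define on $\Sone$
\[
  W\coloneqq|z-w|^2=\frac{(z-w)(1-wz)}z,\qquad
  K_S\coloneqq\frac{W^{-n-1}}{\M(W^{-n-1})},\qquad
  \Psi\coloneqq\theta+2\im\log\Bigl(1-\frac wz\Bigr).
\]
The kernel $K_S$ is positive and even, and it has a peak of width about $e^{-S}$ at $\theta=0$. The next lemma shows that the only obstacle to its admissibility is the logarithm in $\Psi$.

\begin{lemma}
\label{lem:identity}
We have $\D(W^n\Psi)=c_SK_S$ with a constant $c_S\ge(n!)^2$.
\end{lemma}

\begin{proof}
The differential $\mathrm d\Psi=(1-w^2)\dif z/(\ci(z-w)(1-wz))$ is rational and $\D(W^n)=0$. Thus $U=\D(W^n\Psi)$ is rational, and it can be computed from any local primitive $\Psi$. By \eqref{eq:D}, it has a zero of order at least $n+1$ at $z=0$ and a pole of order at most $n+1$ at $z=w$. As $U$ is even in $\theta$, the same holds at $\infty$ and $1/w$, respectively. There are no other poles, so $UW^{n+1}$ is constant and $U=\M(U)K_S$. Over one period, $W^n\Psi$ increases by $2\pi W^n$. Hence
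\[
  \M(U)=\prod_{j=1}^n(\partial_\theta^2+j^2)W^n=(n!)^2\M(W^n)\ge(n!)^2\M(W)^n\ge(n!)^2.\qedhere
\]
\end{proof}

We now replace the logarithm by a rational interpolant with preassigned poles, using the error formula of Hermite and Walsh \cite{walsh}.

\begin{lemma}
\label{lem:kernel}
Let $w=w_S$ and $B(z)=\prod_{j=1}^b\frac{z-\zeta_j}{1-\zeta_jz}$ with $\zeta_j\in[0,w]$ and $B(0)=0$. Put $\Phi(z)=(z-w)^2B(z)$ and $\mu=\max_{[0,w]}|\Phi|$. There is an admissible kernel $\widetilde K$ with the following properties.
\begin{enumerate}
\item $\M(f\widetilde K)=\M(fK_S)$ for all $f\in\Trig_n$.
\item Each zero $\zeta$ of $\Phi$ of multiplicity $m$ contributes the roots $z=\zeta$ and $z=1/\zeta$, with multiplicity $m+2n$, to the curve denominator. There are no other roots.
\item On $\Sone$ we have $|K_S-\widetilde K|\le\bigl(64(1+b/n)\bigr)^{2n+1}S\mu\,|z-w|^{-3}$.
\end{enumerate}
\end{lemma}

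\begin{proof}
Write $-\log(1-w/z)=\rho(z)+E(z)$, where
\[
  \rho(z)=\int_0^w\Bigl(1-\frac{\Phi(\zeta)}{\Phi(z)}\Bigr)\frac{\mathrm d\zeta}{z-\zeta},\qquad
  E(z)=\int_0^w\frac{\Phi(\zeta)}{\Phi(z)}\frac{\mathrm d\zeta}{z-\zeta}.
\]
In the first integrand the factor $z-\zeta$ cancels. Thus $\rho$ is a rational function with real coefficients that vanishes at infinity and has the denominator $(z-w)^2\prod_j(z-\zeta_j)$. On $\Sone$ we have $2\ci\im\rho=\rho(z)-\rho(1/z)$. Set
\[
  g=W^n(\theta-2\im\rho),\qquad \widetilde K=c_S^{-1}\D g .
\]
This kernel is real, and it is rational because $\D(W^n)=0$. By Lemma~\ref{lem:identity},
\begin{equation}
  \label{eq:difference}
  \widetilde K-K_S=2c_S^{-1}\im\D(W^nE).
\end{equation}
Since $W^nE$ is periodic, the first property follows from \eqref{eq:lagrange}.

A primitive of $f\widetilde K$ is $c_S^{-1}[f,g]$. The term $[f,\theta W^n]$ is the sum of $\theta[f,W^n]$ and an element of $\Trig_{2n}$, and $[f,W^n]$ is constant by \eqref{eq:lagrange}. The term $[f,W^n\im\rho]$ is rational. At a zero $\zeta\neq0$ of $\Phi$ of multiplicity $m$, its pole order is at most $m+2n$ because at most $2n$ derivatives are taken. At $\zeta=0$, the operator $\partial_\theta=\ci z\partial_z$ does not raise pole orders, while $f$ and $W^n$ add at most $n$ each. The points $1/\zeta$ behave in the same way. The coefficient of $\theta$ in the primitive is necessarily $\M(f\widetilde K)$. This proves admissibility and the second property.

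Finally, fix $z\in\Sone$ and put $\Delta=|z-w|$ and $\varepsilon=n/(4(n+b))\le1/4$. For $\zeta\in[0,w]$ we have $w-\zeta\le1-\zeta\le|z-\zeta|$ and hence $\Delta\le2|z-\zeta|$. On the complex disc $|x-z|\le\varepsilon\Delta$ this gives
\[
  |x-\zeta|\ge(1-2\varepsilon)|z-\zeta|,\qquad |1-\zeta x|\le(1+2\varepsilon)|z-\zeta| .
\]
Consequently $|B(x)|\ge e^{-5\varepsilon b}\ge e^{-5n/4}$. Using $\int_0^w\mathrm d\zeta/(1-\zeta)\le S$, we obtain
\[
  |E(x)|\le8e^{5n/4}S\mu\Delta^{-2},\qquad |x^nW(x)^n|\le(2\Delta)^{2n}.
\]
By \eqref{eq:D}, \eqref{eq:difference} and Cauchy's estimate,
\[
  |K_S-\widetilde K|\le\frac{2\,(2n+1)!}{(n!)^2}\,\frac{(2\Delta)^{2n}}{(\varepsilon\Delta)^{2n+1}}\;8e^{5n/4}S\mu\Delta^{-2}.
\]
The third property follows since $(2n+1)!/(n!)^2\le12^n$.
\end{proof}

\subsection{The Degree Bound}

The function $\langle\ee,\F\rangle$ can be extremely small on the arcs where it is positive. We need to know that a kernel of width $\gamma^{10}$ still detects its sign, whatever the value of $n$. The proof rests on a crude inequality of Remez type.

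\begin{lemma}
\label{lem:sign}
Let $0<\gamma\le1/2$ and $S\ge10\log(1/\gamma)$. If $f\in\Trig_n\setminus\{0\}$ is non-negative on an arc of length $2\pi\gamma$, then $\M\bigl(K_S(\theta-\phi)f(\theta)\bigr)>0$ for some $\phi$.
\end{lemma}

\begin{proof}
Assume that $\max|f|=1$ and that the arc is $|\theta|\le\pi\gamma$. Let $\phi_j=j\pi\gamma/(2n)$ for $|j|\le n$. For each $\theta$, we interpolate the polynomial $z^nf$ at the $2n+1$ points $e^{\ci(\theta+\phi_j)}$. The points with indices $j$ and $l$ have distance at least $|j-l|\gamma/n$. On $\Sone$, the Lagrange basis polynomials are therefore bounded by $(2n/\gamma)^{2n}/(n!)^2\le(2e/\gamma)^{2n}\le\gamma^{-8n}$. Hence $\sum_j|f(\theta+\phi_j)|\ge\gamma^{8n}$. It follows that $H(\theta)=\sum_jf(\theta+\phi_j)$ is at least $\gamma^{8n}$ for $|\theta|\le\pi\gamma/2$. Elsewhere it is at least $-(2n+1)$.

Let $\tau$ be the contribution of $\pi\gamma/2\le|\theta|\le\pi$ to $\M(K_S)=1$. On this set, $|z-w|\ge|z-1|/2\ge\gamma/2$. For $|\theta|\le e^{-S}$ we have $|z-w|\le3e^{-S}$, so that $\M(W^{-n-1})\ge\pi^{-1}e^{-S}(3e^{-S})^{-2n-2}$. With $\pi\le\gamma^{-2}$ and $6\le\gamma^{-3}$ we find
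\[
  \tau\le\pi(6/\gamma)^{2n+2}e^{-(2n+1)S}\le\gamma^{12n}.
\]
Thus $\M(K_SH)\ge\gamma^{8n}-(2n+2)\gamma^{12n}>0$, and one of the $\phi_j$ has the required property.
\end{proof}

We can now prove the quantitative convex hull theorem.

\begin{theorem}
\label{th:main}
A spherical motion $\A$ of degree $n$ has a solution if and only if the origin lies in the relative interior of the convex hull of $\T$ or, equivalently, $\gamma>0$. In this case
\[
  d(\A)\le\min\bigl\{2n/\gamma,\;Cn\log^2(1/\gamma)\bigr\}
\]
with an absolute constant $C$. One may take $C=13000$.
\end{theorem}

\begin{proof}
The equivalences and the first bound follow from Lemmas~\ref{lem:basic} and~\ref{lem:elementary}. For the second bound let $S=\lceil10\log(1/\gamma)\rceil\ge7$. Apply Lemma~\ref{lem:kernel} to the product $B$ with the zeros $w_0,w_1,\dots,w_S$, each of multiplicity $10nS$. Every $s\in[0,S]$ is within distance $1/2$ of one of the integers $0,\dots,S$. By \eqref{eq:G}, $\mu\le\tanh(1/4)^{10nS}\le e^{-13nS}$.

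We have $b/n=10S(S+1)$, and $(64(1+10S(S+1)))^3S\le e^{5S}$ for $S\ge7$. Together with $|z-w|\ge e^{-S}$ this gives
\[
  |K_S-\widetilde K|\le e^{5nS-13nS+3S}\le e^{-5nS}<e^{-(2n+2)S}=\Bigl(\frac{\min W}{\max W}\Bigr)^{n+1}\le K_S .
\]
So $\widetilde K$ is positive. Its curve denominator has degree $2(b+2+2n(S+1))\le24nS^2$.

Consider the curve
\[
  \F_*(\phi)\coloneqq\M\bigl(\widetilde K(\theta-\phi)\F(\theta)\bigr)=\M\bigl(K_S(\theta-\phi)\F(\theta)\bigr)\in V .
\]
By Lemma~\ref{lem:sign} and (S), its convex hull contains the origin. Carathéodory's theorem provides a convex combination $\sum_{i=1}^4\beta_i\F_*(\phi_i)=\mathbf 0$. The kernel $\lambda=\sum_i\beta_i\widetilde K(\theta-\phi_i)$ is positive and admissible, and $\M(\lambda\F)=\mathbf 0$. It yields a solution of degree at most $96nS^2$, and $S\le11.5\log(1/\gamma)$.
\end{proof}

\begin{remark}
The kernel $\widetilde K$ is explicit and depends only on $n$ and $\gamma$. The motion enters through four angles and four weights. The number $d(\A)$ is invariant under rational linear reparameterizations while $\gamma$ is not, so the theorem may be applied in the most favorable parameterization. We have not tried to make $C$ small, and for moderate $\gamma$ the bound $2n/\gamma$ is the better one.
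\end{remark}

\section{The Minimal Degree}
\label{sec:minimal}

\subsection{Optimality of the Degree Bound}

To bound the degree from below, we show that some coordinate of a solution is much larger on many complex semicircles than on the real line. The following standard estimate converts this into a count of poles. Integrating it against $\mathrm dx/x$ is Newman's device \cite{newman64}.

\begin{lemma}
\label{lem:poles}
Let $Y(t)$ be a complex rational function with $|Y|\le1$ on $\R$ and $|Y|\le\eta\le1$ on $[-t_0,t_0]$. Suppose that its poles in the upper half-plane, with multiplicities, are among $t_1,\dots,t_b$. For $\im t\ge0$ and $0<|t|=x<t_0$ we have
\[
  \log|Y(t)|\le\Bigl(1-\frac x{t_0}\Bigr)\log\eta+\sum_{j=1}^bG\Bigl(\log\frac x{|t_j|}\Bigr).
\]
\end{lemma}

\begin{proof}
The function $Y(t)\prod_j(t-t_j)/(t-\bar t_j)$ is bounded and holomorphic in the upper half-plane and has modulus $|Y|$ on $\R$. The harmonic measure of $\R\setminus[-t_0,t_0]$ at $t$ is at most $\frac2\pi\arcsin(x/t_0)\le x/t_0$. By the two-constants theorem, the modulus of the function at $t$ is at most $\eta^{1-x/t_0}$. Finally,
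\[
  \Bigl|\frac{t-t_j}{t-\bar t_j}\Bigr|\ge\frac{|x-|t_j||}{x+|t_j|}=e^{-G(\log(x/|t_j|))}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{th:sharp}
For all $n\ge4$ and $0<\gamma_0\le10^{-7}$ there is a spherical motion $\A$ of degree at most $n$ and dwell at least $\gamma_0$ with
\[
  d(\A)\ge\frac n{200}\log^2\frac1{\gamma_0}.
\]
\end{theorem}

\begin{proof}
Put $m=2\lfloor n/4\rfloor\ge n/4$, $\varepsilon=2\pi\gamma_0$, $\eta=\varepsilon^{m/2}\le10^{-6}$ and
\[
  \A=u^mv^m+\varepsilon^m(u^{2m}+v^{2m})+2\varepsilon^m(v^{2m}-u^{2m})\qk .
\]
Then $\T=(\cos\varphi,\sin\varphi,0)$, where
\[
  \varphi=2\arctan\xi,\qquad \xi(t)=\frac{2\varepsilon^m(t^m-t^{-m})}{1+\varepsilon^m(t^m+t^{-m})}.
\]
Since $m$ is even, $|\xi|\le2$ on $\R$, and $\xi<0$ exactly for $|t|<1$. For real $|t|\le\varepsilon/2$ we have $\xi\le-3/2$, and for real $|t|\ge2/\varepsilon$ we have $\xi\ge3/2$. On the complex annulus $\sqrt\varepsilon\le|t|\le1/\sqrt\varepsilon$ we have $|\xi|\le5\eta$. Hence there are three arcs of $\Sone$, each of length at least $\varepsilon$, on which $\varphi$ is within $10^\circ$ of $-120^\circ$, $120^\circ$ and $0^\circ$, respectively. Every direction in the plane is within $60^\circ$ of one of these. Thus $\gamma\ge\varepsilon/(2\pi)=\gamma_0$.

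Let $\rr=(X,Y,0)$ be a solution of degree $d$. Scale and translate it so that it has length one and $|X|\le1$, and let $\mathrm d\sigma$ be its element of arc length. The curve is closed, so the integrals of $\cos\varphi$ and $\sin\varphi$ against $\mathrm d\sigma$ vanish. From $1-\cos\varphi=\xi\sin\varphi\le2|\sin\varphi|$ we get $\int|\sin\varphi|\dif\sigma\ge1/2$, and therefore $Y(-1)-Y(1)\ge1/4$.

We have $\dot Y=p\dot X$ with $p=\tan\varphi=2\xi/(1-\xi^2)$, and $|p|\le11\eta$ on the annulus. Let $2\sqrt\varepsilon\le x\le1/(2\sqrt\varepsilon)$, omitting the finitely many moduli of poles of $\rr$. The values of $pX-Y$ at $x$ and $-x$ differ by at least $1/4-33\eta\ge1/5$. The derivative of this function is $\dot pX$, and Cauchy's estimate gives $|\dot p|\le22\eta/x$ for $|t|=x$. Integrating along the upper semicircle $|t|=x$, we find a point on it with
\[
  |X|\ge\frac1{110\pi\eta}\ge\eta^{-1/2}.
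\]
Lemma~\ref{lem:poles}, used only with the bound $|X|\le1$ on $\R$, shows that the poles $t_j$ of $\rr$ in the upper half-plane satisfy
\[
  \sum_{j=1}^{d/2}G\Bigl(\log\frac x{|t_j|}\Bigr)\ge\frac m4\log\frac1\varepsilon .
\]
Here $\log x$ ranges over an interval of length at least $\frac12\log(1/\varepsilon)$. Integration and \eqref{eq:G} give $\pi^2d/4\ge\frac m8\log^2(1/\varepsilon)$. The claim follows because $\log(1/\varepsilon)\ge0.8\log(1/\gamma_0)$.
\end{proof}

\subsection{Motions Near the Limit of Solvability}

From now on $n$ is fixed. We study the two simplest ways in which the origin can reach the boundary of the convex hull of a spatial indicatrix.

\begin{definition}
\label{def:critical}
A spherical motion $\A_0$ of degree $n$ with field $\F_0$ and indicatrix $\T_0$ is \emph{critical with $k$ contacts} if the following conditions hold.
\begin{enumerate}
\item There is a unit vector $\ee_0$ such that $\langle\ee_0,\T_0\rangle\ge0$, with equality at exactly $k$ points $\theta_1^0,\dots,\theta_k^0$ of $\Sone$.
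\item The points $\T_0(\theta_i^0)$ are affinely independent, and the origin is a convex combination of them with positive weights $\beta_i^0$.
\item The vectors $\T_0$, $\T_0'$, $\T_0''$ are linearly independent at each $\theta_i^0$.
\end{enumerate}
\end{definition}

Necessarily $k=2$ or $k=3$. Throughout this subsection, $\A$ tends coefficientwise to such an $\A_0$ through polynomials of degree $n$ with margin $\delta>0$. We write $\ell\coloneqq\log(1/\delta)$. The positive constants $c$, $C$ and those implied by $O$ and $\asymp$ may depend on $\A_0$, but not on $\A$ or on a solution.

\begin{lemma}
\label{lem:contacts}
The vector $\ee_0$ is the only unit vector $\ee$ with $\langle\ee,\T_0\rangle\ge0$ on $\Sone$. As $\A\to\A_0$ we have $\delta\to0$, and there are unit vectors $\ee\to\ee_0$, angles $\theta_i\to\theta_i^0$ and weights $\beta_i\to\beta_i^0$ such that
\begin{equation}
  \label{eq:contacts}
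  \sum_{i=1}^k\beta_i\T(\theta_i)=-\delta\ee,\qquad
  \langle\ee,\T(\theta)\rangle+\delta\ge c\min_i|e^{\ci\theta}-e^{\ci\theta_i}|^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $\langle\ee,\T_0\rangle\ge0$, then by the second condition this function vanishes at $\theta_1^0$, and so does its derivative. The third condition forces $\ee=\pm\ee_0$ and excludes the minus sign.

Near $\A_0$ we have $V=\R^3$, so the margin is continuous there. It vanishes at $\A_0$. Choose a unit vector $\ee$ with $\min\langle\ee,\T\rangle=-\delta$. By the uniqueness just shown, $\ee\to\ee_0$. The function $h=\langle\ee,\T\rangle+\delta\ge0$ converges in $C^2$ to $\langle\ee_0,\T_0\rangle$, whose second derivative is positive at each $\theta_i^0$. Hence $h''\ge c$ on fixed small arcs around these points, and $h\ge c$ elsewhere. Let $\theta_i\to\theta_i^0$ be the minimizer of $h$ on the $i$-th arc. No other point can be a zero of $h$.

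The point $-\delta\ee$ lies in the convex hull of $\T$ and on the supporting plane with normal $\ee$. So it is a convex combination $\sum_i\beta_i\T(\theta_i)$ in which $\beta_i>0$ only if $h(\theta_i)=0$. Affine independence gives $\beta_i\to\beta_i^0>0$. Thus $h(\theta_i)=0$ for all $i$, and the inequality in \eqref{eq:contacts} follows from the bounds on $h''$ and $h$.
\end{proof}

The next lemma says that a solution has poles near each contact, at all scales down to $\sqrt\delta$.

\begin{lemma}
\label{lem:scales}
Let $\A$ be close to $\A_0$, and let $\zeta_1,\dots,\zeta_{d/2}$ be the poles in $|z|<1$ of a solution of degree $d$. Put $x_{ij}=|\zeta_j-e^{\ci\theta_i}|/|\zeta_j+e^{\ci\theta_i}|$. Then, for each $i$,
\begin{equation}
  \label{eq:scales}
  \sum_{j=1}^{d/2}G\Bigl(\log\frac x{x_{ij}}\Bigr)\ge\log\frac{x^2}\delta-C
  \qquad\text{for } C\sqrt\delta\le x\le\frac1\ell .
\end{equation}
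\end{lemma}

\begin{proof}
Near $\theta_i$ we use the parameter $t=\tan((\theta-\theta_i)/2)$, in which the poles have the moduli $x_{ij}$. Let $\mathbf a$ and $\mathbf b$ be the values of $\T$ and $\dot\T/\|\dot\T\|^2$ at $t=0$. The rational function $p_0=\langle\mathbf b,\T\rangle/\langle\mathbf a,\T\rangle$ satisfies $p_0(0)=0$ and $\dot p_0(0)=1$. Fix $t_0\in(0,1)$, independent of $\A$, such that $|\dot p_0-1|\le1/2$ for complex $|t|\le t_0$, such that $\langle\mathbf a,\T\rangle\ge1/2$ on the arc $I_i$ given by $-t_0\le t\le t_0$, and such that these $k$ arcs are disjoint.

Scale the solution $\rr$ to length one and let $\sigma$ be its arc length measure. Since $\int\T\dif\sigma=\mathbf 0$, integration of the inequality in \eqref{eq:contacts} gives
\begin{equation}
  \label{eq:moments}
  \sigma\Bigl(\Sone\setminus\bigcup_iI_i\Bigr)=O(\delta),\qquad
  \int_{I_i}t^2\dif\sigma=O(\delta),\qquad
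  \int_{I_i}|t|\dif\sigma=O(\sqrt\delta),
\end{equation}
the last by the Cauchy--Schwarz inequality. It follows that $\sum_i\sigma(I_i)\T(\theta_i)=O(\sqrt\delta)$. Therefore $\sigma(I_i)\to\beta_i^0$, and $\sigma(I_i)\ge c$.

Now fix $i$ and translate the curve so that $\rr(-t_0)=\mathbf 0$. Put $X=\langle\mathbf a,\rr\rangle$, so that $X(t_0)\ge\sigma(I_i)/2$. Define
\[
  \kappa=\frac{\langle\mathbf b,\rr(t_0)\rangle}{X(t_0)},\qquad
  Y=\langle\mathbf b-\kappa\mathbf a,\rr\rangle,\qquad p=p_0-\kappa .
\]
By \eqref{eq:moments}, $\kappa=O(\sqrt\delta)$. Moreover $\dot Y=p\dot X$, $Y(\pm t_0)=0$, and $|Y|\le C$ on $\R$. For $0\le x\le t_0$,
\[
  x|Y(x)|\le x\int_x^{t_0}|p|\dif\sigma\le C\int_0^{t_0}(t^2+\sqrt\delta\,t)\dif\sigma=O(\delta).
\]
The same argument applies on the left, so $|tY(t)|\le C\delta$ on $[-t_0,t_0]$.

Let $C_1\sqrt\delta\le x\le1/\ell$ with a large constant $C_1$. We may assume $x\ne x_{ij}$ for all $j$, as otherwise the left side of \eqref{eq:scales} is infinite. For $|t|=x$ we have $|p|\ge x/2-|\kappa|\ge x/4$. Consider $Z=X-Y/p$, the abscissa at which the tangent of the plane curve $(X,Y)$ meets the chord $Y=0$. By \eqref{eq:moments} and the bound on $tY$,
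\[
  Z(x)-Z(-x)\ge\tfrac12\sigma(I_i)-O(\delta/x^2)\ge c .
\]
On the other hand $\dot Z=Y\dot p/p^2$, whence $|\dot Z|\le24|Y|/x^2$ for $|t|=x$. Thus $|Y|\ge cx$ at some point of the upper semicircle $|t|=x$.

A fixed small multiple of $tY(t)/(t+\ci)$ satisfies the assumptions of Lemma~\ref{lem:poles} with $\eta=\delta$. At the point just found its modulus is at least $cx^2$. Since $x\ell/t_0\le1/t_0$, this yields \eqref{eq:scales}.
\end{proof}

Inequality \eqref{eq:scales} suggests a density of poles that decreases linearly on the logarithmic scale. This is the tapering known from \cite{ganelius79,trefethen21}. By Lemma~\ref{lem:kernel}, each distinct pole costs us $2n$ additional degrees. We therefore realize the density with few poles of high multiplicity.

\begin{lemma}
\label{lem:tapered}
Fix $n$ and $0<\Gamma<\pi^2/2$. For every large integer $S$ there is a positive admissible kernel $K$ whose curve denominator has degree at most $2S^2/\Gamma+O(S^{3/2})$ and which satisfies
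\[
  |\M(fK)-f(0)|\le CSe^{-2S}\max|f''|\qquad\text{for all } f\in\Trig_n .
\]
The constants depend only on $n$ and $\Gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:G} there are positive integers $P$, $R$ with $2\sum_{l=1}^{PR}G(l/P)\ge P\Gamma$. For $j=1,\dots,S$ let $B_j$ be the Blaschke product with the zeros $w_{l/P}$, $0\le l\le Pj$, of multiplicities
\[
  \Bigl\lceil\frac{2(j-l/P)}{P\Gamma}+\sqrt S\Bigr\rceil
\]
and with $\lceil2S/G(R)\rceil$ additional zeros at the origin. We claim that
\begin{equation}
  \label{eq:Bj}
  -\log|B_j(w_s)|\ge2(j-s-R)+\sqrt S\qquad\text{for } 0\le s\le j .
\end{equation}
The left side is the sum of the numbers $G(s-l/P)$, weighted by the multiplicities. We may assume that $s$ is not a grid point $l/P$. The summand $\sqrt S$ in the multiplicity of the nearest grid point contributes at least $\sqrt S$, because $G(1/2)>1$. This suffices if $s\ge j-R$. If $s\le R$, the additional zeros contribute at least $2S$. If $R<s<j-R$, we use the $PR$ nearest grid points on each side of $s$. The $\nu$-th of them is at distance at most $\nu/P$ from $s$, and all satisfy $j-l/P\ge j-s-R$. The first summands of their multiplicities therefore contribute at least $2(j-s-R)$. This proves \eqref{eq:Bj}.

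Let $\widetilde K_j$ be the kernel that Lemma~\ref{lem:kernel} assigns to $K_j$ and $B_j$. Since $w_j-w_s\le2e^{-s}$, inequality \eqref{eq:Bj} gives $\mu=O(e^{-2j-\sqrt S})$ in that lemma, and $b=O(S^2)$. Set
\[
  K^\circ=\sum_{j=1}^Se^{2(j-S)}K_j,\qquad \widetilde K=\sum_{j=1}^Se^{2(j-S)}\widetilde K_j .
\]
For $|\theta|\le\pi$ we have $|z-w_j|\asymp e^{-j}+|\theta|$, and thus
\begin{equation}
  \label{eq:Kj}
  K_j(\theta)\asymp e^j(1+e^j|\theta|)^{-2n-2}.
\end{equation}
A single summand with $e^{-j}\asymp e^{-S}+|\theta|$ shows that $K^\circ\ge ce^{-2S}(e^{-S}+|\theta|)^{-3}$. By Lemma~\ref{lem:kernel},
\[
  |K^\circ-\widetilde K|\le CS^{4n+4}e^{-\sqrt S}\,e^{-2S}(e^{-S}+|\theta|)^{-3}.
\]
Hence $\widetilde K>0$ for large $S$.

Put $K=\widetilde K/\M(K^\circ)$, where $\M(K^\circ)\ge1$. As $2n+2\ge4$, formula \eqref{eq:Kj} gives $\M(\theta^2K_j)=O(e^{-2j})$ and so $\M(\theta^2K^\circ)=O(Se^{-2S})$. The kernel $K^\circ$ is even and $\M(f\widetilde K)=\M(fK^\circ)$. The estimate for $\M(fK)$ now follows from Taylor's formula.

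All zeros of the $B_j$ lie in one set of $PS+1$ points, and their multiplicities increase with $j$. The least common multiple of the curve denominators therefore has degree at most
\[
  2\bigl(\deg B_S+(2n+2)(PS+1)\bigr)=2S^2/\Gamma+O(S^{3/2}).\qedhere
\]
\end{proof}

The last two lemmas lead to the same constant.

\begin{theorem}
\label{th:asymptotic}
Let $\A_0$ be critical with $k$ contacts. If $\A\to\A_0$ through spherical motions of the same degree and of margin $\delta>0$, then
\[
  d(\A)=\Bigl(\frac k{\pi^2}+o(1)\Bigr)\log^2\frac1\delta .
\]
\end{theorem}

\begin{proof}
Take a solution of degree $d$, integrate \eqref{eq:scales} against $\mathrm dx/x$ and sum over $i$. The right side gives $k\ell^2/4-O(\ell\log\ell)$. By \eqref{eq:G}, each pair $(i,j)$ contributes at most $\pi^2/2$ to the left side. The contacts stay apart, so for each $j$ we have $x_{ij}\ge c$ for all but at most one $i$. For these pairs $G(\log(x/x_{ij}))=O(x)$, and the contribution is $O(1/\ell)$. Hence
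\[
  \frac d2\Bigl(\frac{\pi^2}2+O(1/\ell)\Bigr)\ge\frac{k\ell^2}4-O(\ell\log\ell),
\]
which is the lower bound.

For the upper bound we first find a positive trigonometric polynomial $q_0$ with $\M(q_0\F_0)=\ee_0$. The vectors $\M(q\F_0)$, with $q$ a positive trigonometric polynomial of any degree, form a convex cone. If it missed $\ee_0$, there would be a unit vector $\mathbf n$ with $\M(q\langle\mathbf n,\F_0\rangle)\ge0\ge\langle\mathbf n,\ee_0\rangle$ for all such $q$. Then $\langle\mathbf n,\F_0\rangle\ge0$, and Lemma~\ref{lem:contacts} would give $\mathbf n=\ee_0$, a contradiction.

Fix $\Gamma<\pi^2/2$ and let $K$ be the kernel of Lemma~\ref{lem:tapered} for $S=\lceil\ell/2+\log\ell\rceil$. Then $Se^{-2S}=o(\delta)$. By \eqref{eq:contacts}, the positive admissible kernel
\[
  \lambda_1(\theta)=\sum_{i=1}^k\frac{\beta_i}{\|\F(\theta_i)\|}K(\theta-\theta_i)
\]
satisfies $\M(\lambda_1\F)=-\delta\mathbf v$ with $\mathbf v\to\ee_0$. Define $\mathbf c\in\R^3$ by
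\[
  \M(\F\F^{\mathsf T})\,\mathbf c=\mathbf v-\M(q_0\F).
\]
The matrix tends to the positive definite matrix $\M(\F_0\F_0^{\mathsf T})$, and the right side tends to zero. So $\mathbf c\to\mathbf 0$, and $q=q_0+\langle\mathbf c,\F\rangle$ is eventually positive. It has bounded degree and $\M(q\F)=\mathbf v$. Consequently $\lambda=\lambda_1+\delta q$ is positive and admissible with $\M(\lambda\F)=\mathbf 0$. This proves
\[
  d(\A)\le\frac{2kS^2}\Gamma+O(S^{3/2})=\Bigl(\frac k{2\Gamma}+o(1)\Bigr)\ell^2 .
\]
It remains to let $\Gamma$ tend to $\pi^2/2$.
\end{proof}

Raising the multiplicity of a single pair of poles is far less efficient.

\begin{corollary}
\label{cor:elementary}
In the situation of Theorem~\ref{th:asymptotic}, the least degree of an elementary solution lies between $c\,\delta^{-1/2}$ and $C\delta^{-1/2}$. The quadratic form in the denominator is allowed to depend on $\A$.
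\end{corollary}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:elementary} and \eqref{eq:gamma-delta}. An elementary solution has only one distinct pole in $|z|<1$. Since $k\ge2$, there is an index $i$ with $x_{ij}\ge c$ for all $j$. Take $x=C_2\sqrt\delta$ in \eqref{eq:scales}, with $C_2$ so large that the right side is at least one. The left side is $O(d\sqrt\delta)$.
\end{proof}

\section{Examples}
\label{sec:examples}

Both values of $k$ occur in low degree. We use motions $\A=1-\xi_2\qj+\xi_1\qk$ with trigonometric polynomials $\xi_1$, $\xi_2$, homogenized by powers of $u^2+v^2$. For them
\[
  \F=(1-\xi_1^2-\xi_2^2,\;2\xi_1,\;2\xi_2).
\]
The third condition of Definition~\ref{def:critical} can be checked on $\F$ instead of $\T$.

\begin{example}
\label{ex:two}
The quadratic motions $\A_a=(u^2+v^2)-auv\,\qj+a(u^2-v^2)\qk$ have
\[
  \F=\bigl(1-a^2+\tfrac34a^2\sin^2\theta,\;2a\cos\theta,\;a\sin\theta\bigr).
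\]
For $a=1$ the first coordinate is non-negative and vanishes only at $\theta=0$ and $\theta=\pi$. There $\F=\pm2\qj$, $\F'=\pm\qk$ and $\langle\qi,\F''\rangle=3/2$. So $\A_1$ is critical with two contacts. Its convex hull contains the origin, but by Lemma~\ref{lem:basic} it has no solution. This is why the relative interior is needed in Theorem~\ref{th:main}.

For $a$ slightly larger than one put $\delta_1=(a^2-1)/(a^2+1)$. The first coordinate of $\T$ is at least $-\delta_1$. The tetrahedron with vertices $\T(0)$, $\T(\pi)$, $\T(\pm\pi/2)$ contains the point $-\delta_1\qi$ and a fixed ball around $\frac3{10}\qi$. Hence $c\delta_1\le\delta\le\delta_1$, and
\[
  d(\A_a)\sim\frac2{\pi^2}\log^2(a-1)\qquad\text{as } a\to1^+ .
\]
Elementary solutions need a degree of order $(a-1)^{-1/2}$.

Further from the critical value, the same family has very simple solutions. For $a^2=8/5$ we have $\M(\F)=\mathbf 0$, and $\lambda=1$ gives
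\[
  \rr=\bigl(-\tfrac3{10}\sin2\theta,\;2a\sin\theta,\;-a\cos\theta\bigr),\qquad \|\rr'\|=2+\tfrac35\cos2\theta .
\]
This curve is not planar and has degree four. No non-planar solution for any motion has lower degree, because degrees are even and conics are planar.
\end{example}

\begin{example}
The choice $\xi=\xi_1+\ci\xi_2=\frac a4(3z+z^{-2})$ defines motions $\A_a$ of degree four. For $a=1$ the first coordinate of $\F$ is $\frac38(1-\cos3\theta)$. It has double zeros at the cube roots of unity, where $\xi=z$ and $\xi'=\ci z/4$. Thus $\A_1$ is critical with three contacts. By the threefold symmetry, its convex hull has an interior point on the positive $\qi$-axis. For $a>1$ the hull contains $-\delta_1\qi$, and we conclude as in Example~\ref{ex:two} that $\delta\asymp a-1$. Therefore
\[
  d(\A_a)\sim\frac3{\pi^2}\log^2(a-1)\qquad\text{as } a\to1^+ .
\]
\end{example}

\section{Conclusion}
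\label{sec:conclusion}

We have strengthened the existence theorem of \cite{closed} to a degree bound of the optimal order $n\log^2(1/\gamma)$, and we have determined the leading term of the minimal degree near critical motions. The proofs also show how to choose an asymptotically optimal denominator there. Its roots approach each contact geometrically, down to a distance of about $\sqrt\delta$, with linearly decreasing multiplicities.

Several questions remain. The constants in Theorems~\ref{th:main} and~\ref{th:sharp} are far apart, and we do not know the best one. Theorem~\ref{th:asymptotic} does not cover contacts of higher order or supporting planes with more than three contacts. Finally, the motions in the proof of Theorem~\ref{th:sharp} are very special. It would be interesting to identify natural classes of motions for which the product of $n$ and $\log^2(1/\gamma)$ can be replaced by their sum.

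\end{document}
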